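# A short proof of the convergence theorem for federated variance reduction with Batch Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), heterogeneous data perturb both the local gradients and the statistics of Batch Normalization (BN) layers. Quintana et al. introduced BN-SCAFFOLD to correct the two effects, together with a non-convex convergence theorem that allows arbitrary control variates. We give a short proof of that theorem with no auxiliary lemma. The whole training run is measured in one norm, and a single triangle inequality for the update directions controls both the client drift and the staleness of the control variates. Every constant is preserved or improved. In particular, the denominator $1-2\delta$ of the original bound becomes $1-\delta$. This also repairs the statement, whose denominator changes sign inside its announced range of learning rates.

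## 1 Introduction

In FL, clients take several stochastic gradient steps on their own data, and a server then averages their models. When the datasets differ, the local models drift apart. SCAFFOLD [2] counters this drift by adding control variates to the gradients. Networks with BN suffer from a second error, because each client normalizes its features with its own statistics. Wang et al. [3] analyzed the resulting bias for Federated Averaging (FedAvg).

Quintana et al. [1] treat the two errors together. Their main result, [1, Theorem 3.1], bounds the average squared gradient for a family of algorithms that may correct both gradients and statistics. All the rates in their paper are derived from it. In this work, we give a simpler proof of this theorem in the same setting, where clients keep a state and take part in every round.

### 1.1 Related work

**Analyses of control variates.** The closest work is [1], which contains the only proof of the theorem that we know. That proof adapts three lemmas of [3] and adds a fourth for stale control variates. Gorbunov et al. [4] give a unified analysis of local methods for convex objectives. Sharper guarantees for SCAFFOLD and its variants use momentum [5], strong convexity [6], or Hessian similarity [7]. These guarantees concern specific control variates and do not model BN statistics.

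**Proof techniques.** Bounding the norm of a whole trajectory by a fraction of itself is the small-gain argument of control theory. Nedić et al. [8] applied it to gradient tracking. We borrow this viewpoint and the splitting of a vector into its client average and its disagreement. Our descent step is the usual one for biased gradients, as in [1, 3, 9]. Absorbing the drift into its own bound, and inserting the gradient of the previous round, both occur in [1], as separate arguments. Our contribution is to take the *update direction* as the only unknown, which turns them into one argument.

### 1.2 Contributions

- We prove the theorem of [1] in three short steps (Appendix B), with no recursion to unroll and no Lyapunov function.
- The proof improves four of the constants. It gives a valid bound on the whole range of learning rates announced in [1], on part of which the printed bound fails.
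- We show that the smoothness condition linking successive rounds can be replaced by one that does not involve the corrected statistics (Proposition 3.2).

## 2 Federated Learning setting

There are $N$ clients, with finite datasets, losses $F_j$, and weights $P_j>0$ that sum to one. The global loss is $F=\sum_jP_jF_j$. A loss depends on the model $w\in\mathbb R^d$ and on BN statistics. We write $S(w)$ for the statistics of the pooled data, and $|\cdot|$ for the Euclidean norm.

Training has rounds $r=1,\dots,R$, each made of local steps $t=0,\dots,E-1$. Round $r$ starts from the global model $\bar w_{r-1}$, and $S^{r,0}=S(\bar w_{r-1})$. At step $(r,t)$, client $j$ holds a model $w_j^{r,t}$. It normalizes with corrected mini-batch statistics $\tilde s_j^{r,t}$, whose full-batch counterpart is $\tilde S_j^{r,t}$. We use the abbreviations

$$
\begin{aligned}
g_j^{r,t}&=g_j(w_j^{r,t};\tilde s_j^{r,t}) &&\text{(stochastic gradient)},\\
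m_j^{r,t}&=\nabla_wF_j(w_j^{r,t};\tilde S_j^{r,t}) &&\text{(full gradient)},\\
h_j^{r}&=\nabla_wF_j(\bar w_{r-1};\tilde S_j^{r,0}) &&\text{(full gradient at the start of the round)},\\
f_j^{r}&=\nabla_wF_j(\bar w_{r-1};S^{r,0}) &&\text{(the same, with global statistics)},\\
G^{r}&=\textstyle\sum_jP_jf_j^r=\nabla_wF(\bar w_{r-1};S^{r,0}) &&\text{(global gradient)}.
\end{aligned}
$$

The initial state is deterministic and the randomness comes from the mini-batches. Every random variable therefore takes finitely many values, and all expectations are finite.

## 3 Convergence of variance reduction algorithms with BN

### 3.1 Assumptions

We use the assumptions of [1], written in the form in which its proof applies them.

**Assumption 3.1 (Lower bound).** For all $w$, $F(w;S(w))\ge\underline F>-\infty$.

**Assumption 3.2 (Gradient noise).** Given the history before step $(r,t)$, the vector $g_j^{r,t}$ has mean $m_j^{r,t}$. Moreover, $\mathbb E|g_j^{r,t}-m_j^{r,t}|^2\le\sigma^2$.

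**Assumption 3.3 (Smoothness).** The gradients are $L$-Lipschitz in the model, the statistics being evaluated along with the model. Precisely, we require

$$
F(\bar w_r;S^{r+1,0})\le F(\bar w_{r-1};S^{r,0})+G^r\cdot(\bar w_r-\bar w_{r-1})+\tfrac L2|\bar w_r-\bar w_{r-1}|^2, \tag{1}
$$

$$
|m_j^{r,t}-h_j^r|\le L\,|w_j^{r,t}-\bar w_{r-1}|, \tag{2}
$$

$$
|h_j^{r+1}-h_j^{r}|\le L\,|\bar w_r-\bar w_{r-1}|. \tag{3}
$$

In [1], the Lipschitz assumption is invoked as (1) at the start of Appendix G, as (2) in Lemma L.4, and as (3) in Lemma L.1. It has to cover the corrected statistics, since the theorem is false otherwise (see Appendix C). We do not need bounded gradient dissimilarity or independence between clients.

### 3.2 Convergence theorem

**Definition 1 (Variance reduction algorithms [1]).** Client $j$ keeps control variates $c_j^r$ for the gradients and $k_j^r$ for the statistics, with averages $c^r=\sum_jP_jc_j^r$ and $k^r=\sum_jP_jk_j^r$ for $r\ge0$. Its mini-batch statistics $s_j^{r,t}$ are corrected to $\tilde s_j^{r,t}=\phi(s_j^{r,t},k_j^{r-1},k^{r-1})$. With learning rate $\gamma>0$ and $w_j^{r,0}=\bar w_{r-1}$, the models follow

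$$
u_j^{r,t}=g_j^{r,t}-c_j^{r-1}+c^{r-1},\qquad
w_j^{r,t+1}=w_j^{r,t}-\gamma u_j^{r,t},\qquad
\bar w_r=\sum_jP_jw_j^{r,E}. \tag{4}
$$

The function $\phi$ and the rules that update the control variates after each round are arbitrary. The running statistics kept for inference do not enter the analysis.

Set

$$
\eta=\gamma LE,\qquad \delta=\frac{4\eta^2}{1-8\eta^2},\qquad
\mathcal G=\frac1R\sum_{r}\mathbb E|G^r|^2,\qquad
\mathcal U=\frac1{RE}\sum_{r,t}\mathbb E\Big|\sum_jP_jg_j^{r,t}\Big|^2 .
$$

The bound of [1] involves $\mathcal T=\mathcal T_1+\mathcal T_2+\mathcal T_3+\mathcal T_4+\mathcal T_5-\mathcal T_6$, where

$$
\begin{aligned}
\mathcal T_1&=\frac{2}{\gamma RE}\big[F(\bar w_0;S^{1,0})-\underline F\big], &
\mathcal T_2&=\frac{8\delta}{R}\sum_jP_j|h_j^1-c_j^0|^2,\\
\mathcal T_3&=\frac{2(1+2\delta)}{R}\sum_{r,j}P_j\,\mathbb E|h_j^r-f_j^r|^2, &
\mathcal T_4&=\frac{16\delta}{R}\sum_{r,j}P_j\,\mathbb E|h_j^r-c_j^r|^2,\\
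\mathcal T_5&=(1+2\delta)\sigma^2, &
\mathcal T_6&=(1-\eta-16\eta^2\delta)\,\mathcal U .
\end{aligned}
$$

**Theorem 3.1.** Consider an algorithm of Definition 1 under Assumptions 3.1–3.3, with $\eta<1/\sqrt8$. Then

$$
(1-\delta)\,\mathcal G\;\le\;\mathcal T_1+\tfrac12\mathcal T_2+\mathcal T_3+\tfrac14\mathcal T_4+\mathcal T_5-(1-\eta)\,\mathcal U\;\le\;\mathcal T. \tag{5}
$$

In particular, $(1-2\delta)\,\mathcal G\le\mathcal T$, and

$$
\min_r\mathbb E|G^r|^2\le\mathcal G\le\frac{\mathcal T}{1-\delta}\qquad\text{if }\gamma<\frac1{\sqrt{12}\,LE}, \tag{6}
$$

$$
\min_r\mathbb E|G^r|^2\le\mathcal G\le\frac{\mathcal T}{1-2\delta}\qquad\text{if }\gamma<\frac1{4LE}. \tag{7}
$$

The proof is in Appendix B, with the notation of Appendix A.

Inequality (7) is the conclusion of [1, Theorem 3.1]. (The $F_i$ in the middle term there is a misprint for $F$, as Appendix G of [1] shows.) It is announced in [1] for all $\eta<1/\sqrt{12}$, but it cannot hold on that whole range. At $\eta=1/4$ its denominator vanishes. For $1/4<\eta<1/\sqrt{12}$ we have $1/2<\delta<1$, so (5) gives $\mathcal T/(1-2\delta)<0$ for every run with $\mathcal G>0$. Gradient descent on $w^2/2$ from $w=1$ is such a run.

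Theorem 3.1 thus contains the printed bound at every learning rate in the announced range for which that bound is true. On the entire range, it gives both the undivided inequality $(1-2\delta)\mathcal G\le\mathcal T$, which is what Appendix G of [1] derives, and the stronger bound (6).

Condition (3) compares statistics corrected with different control variates, so it can be restrictive for BN-SCAFFOLD. The next result offers an alternative. It is proved in Appendix C and is not needed for Theorem 3.1.

**Proposition 3.2.** Theorem 3.1 remains true if (3) is replaced by the condition that each map $w\mapsto\nabla_wF_j(w;S(w))$ is $L$-Lipschitz.

## 4 Comparison of the proofs

The proof in [1] first bounds the client drift in each round by five terms. One of them contains a stale control variate. A further lemma bounds that term by the server gradients of the previous round, which are then re-indexed and charged to the negative term of the descent inequality.

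Both the client drift and the server displacement are sums of update directions $u$. In a norm that averages over all rounds, a delay of one round costs nothing, so the gradient error caused by either one is at most $\eta\|u\|$. Conversely, $u$ is the sum of these two errors and of quantities that already appear in the theorem. One linear inequality for $\|u\|$ therefore closes the argument. Table 1 summarizes the differences.

| | Quintana et al. [1] | This work |
|---|---|---|
| Lemmas on the algorithm | Four (L.1, L.3, L.4, L.5) | None |
| Drift and staleness | Two nested estimates | One triangle inequality |
| Coefficient of $\mathcal G$ | $1-2\delta$ | $1-\delta$ |
| Control variate error | $\mathcal T_2+\mathcal T_4$ | $\mathcal T_2/2+\mathcal T_4/4$ |
| Coefficient of $-\mathcal U$ | $1-\eta-16\eta^2\delta$ | $1-\eta$ |

*Table 1: Structure and constants of the two proofs.*

## 5 Conclusions and discussion

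The convergence theorem behind BN-SCAFFOLD follows from the descent inequality and one small-gain estimate on the update directions. Since (5) implies the original inequality, it can be substituted wherever that inequality is used.

**Limitations.** As in [1], all clients participate in every round, and the noise term $\mathcal T_5$ does not vanish as $R$ grows. Obtaining a rate for a particular algorithm still requires checking the assumptions and estimating $\mathcal T_3$ and $\mathcal T_4$. We have not revisited those separate calculations of [1].

# Appendix

Appendix A introduces the norm, and Appendix B proves Theorem 3.1. Appendix C examines the smoothness assumption.

## A Notation

For arrays $X=(X_j^{r,t})$ and $Y=(Y_j^{r,t})$ of random vectors, define

$$
\langle X,Y\rangle=\frac1{RE}\sum_{r=1}^R\sum_{t=0}^{E-1}\sum_{j=1}^NP_j\,\mathbb E\big[X_j^{r,t}\cdot Y_j^{r,t}\big],\qquad \|X\|^2=\langle X,X\rangle .
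$$

An array is constant in any index that it does not display. The client average $(AX)^{r,t}=\sum_jP_jX_j^{r,t}$ and its complement $Q=I-A$ are orthogonal projections, so neither increases the norm.

We write $X^-$ for an array delayed by one round. Thus $(c^-)_j^r=c_j^{r-1}$ and $(h^-)_j^r=h_j^{r-1}$, with the convention $h_j^0=h_j^1$. The BN bias and the control variate error are

$$
b=h-f,\qquad e=h^--c^- .
$$

In this notation, $G=Af$ and $u=g-Qc^-$, so that $Au=Ag$. The definitions of Section 3.2 give

$$
\mathcal G=\|G\|^2,\qquad \mathcal U=\|Ag\|^2,\qquad \mathcal T_3=2(1+2\delta)\|b\|^2,\qquad 4\delta\|e\|^2\le\tfrac12\mathcal T_2+\tfrac14\mathcal T_4 . \tag{8}
$$

In the last relation, round $1$ of $e$ contributes $\mathcal T_2/2$, and the other rounds contribute the terms $r\le R-1$ of $\mathcal T_4/4$.

## B Proof of Theorem 3.1

**Step 1: Displacements.** By (4), $w_j^{r,t}-\bar w_{r-1}=-\gamma\sum_{\tau<t}u_j^{r,\tau}$ and $\bar w_r-\bar w_{r-1}=-\gamma\sum_{\tau<E}(Au)^{r,\tau}$. The Cauchy–Schwarz inequality gives

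$$
|w_j^{r,t}-\bar w_{r-1}|^2\le\gamma^2\,t\sum_{\tau<E}|u_j^{r,\tau}|^2,\qquad
|\bar w_r-\bar w_{r-1}|^2\le\gamma^2E\sum_{\tau<E}|(Au)^{r,\tau}|^2 . \tag{9}
$$

Insert these bounds into (2) and (3), and average. Since the mean of $t$ is at most $E/2$,

$$
\|m-h\|\le\frac{\eta}{\sqrt2}\|u\|,\qquad \|h-h^-\|\le\eta\|Au\|\le\eta\|u\| . \tag{10}
$$

**Step 2: Small gain.** Since $h=Qh+Ab+G$, the direction $u=g-Qc^-$ can be written as

$$
u=(g-m)+(m-h)+Q(h-h^-)+Qe+Ab+G . \tag{11}
$$

The first term has norm at most $\sigma$. By (10), each of the next two has norm at most $\eta\|u\|$. The triangle inequality yields

$$
(1-2\eta)\|u\|\le\|G\|+\sigma+\|b\|+\|e\| .
$$

We have $1-2\eta>0$. Also $\eta^2/(1-2\eta)^2\le\delta/2$, because $2(1-2\eta)^2-(1-8\eta^2)=(1-4\eta)^2\ge0$. Squaring and applying $(x+y)^2\le2x^2+2y^2$ three times, we obtain

$$
\eta^2\|u\|^2\le\delta\big(\|G\|^2+2\sigma^2+4\|b\|^2+4\|e\|^2\big). \tag{12}
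$$

**Step 3: Descent.** Sum (1) over $r$, take expectations, and multiply by $2/(\gamma RE)$. With Assumption 3.1, the second bound in (9), and $Au=Ag$, this gives $2\langle G,Ag\rangle-\eta\|Ag\|^2\le\mathcal T_1$. Equivalently,

$$
\|G\|^2+(1-\eta)\|Ag\|^2\le\mathcal T_1+\|Ag-G\|^2 . \tag{13}
$$

Now $Ag-G=A(g-f)$. Each entry of $m-f=b+(m-h)$ is determined before the corresponding mini-batch is drawn, so $m-f$ is orthogonal to $g-m$ by Assumption 3.2. Using (10),

$$
\|Ag-G\|^2\le\|g-m\|^2+\|m-f\|^2\le\sigma^2+2\|b\|^2+\eta^2\|u\|^2 . \tag{14}
$$

Combining (12), (13) and (14),

$$
(1-\delta)\|G\|^2+(1-\eta)\|Ag\|^2\le\mathcal T_1+(1+2\delta)\big(\sigma^2+2\|b\|^2\big)+4\delta\|e\|^2 .
$$

By (8), this implies the first inequality of (5). The second holds because $\mathcal T_2$, $\mathcal T_4$ and $\delta\,\mathcal U$ are nonnegative. Finally, $\delta<1$ when $\eta<1/\sqrt{12}$, and $\delta<1/2$ when $\eta<1/4$. Dividing gives (6) and (7), since a minimum is at most an average. $\qquad\blacksquare$

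## C On the smoothness assumption

**Proof of Proposition 3.2.** Condition (3) served only to obtain (12), so it suffices to prove (12) again. Set $f_j^0=f_j^1$ and $b^-=h^--f^-$. Under the new condition, Step 1 gives $\|f-f^-\|\le\eta\|u\|$. Substituting $h-h^-=(f-f^-)+(b-b^-)$ into (11),

$$
u=(g-m)+(m-h)+Q(f-f^-)+(b-Qb^-)+(Qe+G).
$$

Listed by rounds, $b-Qb^-=(Ab^1,b^2,\dots,b^R)-(0,Qb^1,\dots,Qb^{R-1})$, so its norm is at most $2\|b\|$. The arrays $Qe$ and $G=Af$ are orthogonal, and $1+1/\sqrt2\le\sqrt3$. Hence

$$
0\le(1-\sqrt3\,\eta)\|u\|\le\sigma+2\|b\|+\big(\|G\|^2+\|e\|^2\big)^{1/2}.
$$

By Cauchy–Schwarz, the square of the right side is at most $\frac52\big(2\sigma^2+4\|b\|^2+\|G\|^2+\|e\|^2\big)$. Moreover, $\frac52\eta^2/(1-\sqrt3\eta)^2\le\delta$, because $8(1-\sqrt3\eta)^2-5(1-8\eta^2)=(\sqrt3-8\eta)^2\ge0$. Inequality (12) follows. $\qquad\blacksquare$

**Smoothness along uncorrected statistics alone is not enough.** Take one client with exact gradients and zero control variates, and let

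$$
F(w;S)=\tfrac12w^2+\tfrac12(w-S)^2,\qquad S(w)=w,\qquad \phi(s)=s+K(s-1).
$$

Then $\nabla_wF(w;S(w))=w$ is $1$-Lipschitz for every $K$. Choose $R=1$, $E=2$, $\gamma=1/20$ and $\bar w_0=1$. As $\phi(1)=1$, the terms $\mathcal T_1,\dots,\mathcal T_5$ do not depend on $K$. However, $g_1^{1,1}=1-\gamma+K\gamma$, and the coefficient of $\mathcal U$ in $\mathcal T_6$ is positive. Thus $\mathcal T\to-\infty$ as $K\to\infty$, while $\mathcal G=1$ and $1-2\delta>0$. Any proof of the theorem therefore needs a condition on the corrected gradients, such as (2).
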